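\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title[A critical dimension for the sampling condition]{Testing the diffusion parameter of a reversible diffusion with unknown drift: a critical dimension for the sampling condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The usual quasi-likelihood tests for the diffusion parameter of an ergodic diffusion do not use the drift, but they require $nh_n^2\to0$, where $n$ is the sample size and $h_n$ the sampling step. We study stationary reversible diffusions on the $d$-dimensional torus with a smooth, identifiable, parametric diffusion matrix and an unknown drift having $s\in\{0,1,2,\dots\}$ bounded derivatives. For $d<4(s+1)$ we construct likelihood ratio, Wald and Rao type tests which have the chi-squared limits and the local power of the parametric theory under $h_n\to0$ and $nh_n\to\infty$ alone. For $d\ge4(s+1)$ the same holds if $nh_n^{2(s+1)}\to0$, and this condition is necessary already for a constant scalar diffusion coefficient. The estimator and the Wald test extend to $\R^d$ for a bounded, uniformly elliptic diffusion matrix, under growth conditions, a Poincar\'e inequality and $h_n\log n\to0$. This extension covers scalar diffusions with a merely measurable mean-reverting drift of polynomial growth.
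\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a stationary solution of the $d$-dimensional equation
\[
dX_t=b(X_t)\,dt+a(X_t,\alpha)\,dW_t,\qquad S:=aa^\top .
\]
The matrix $S$ is known up to $\alpha\in\Theta\subset\R^{p_1}$, and the function $b$ is unknown. We observe $X_0,X_h,\dots,X_{nh}$, where $h=h_n\to0$ and $nh\to\infty$. We assume that $X$ is reversible. If $\mu$ is the invariant density, this means that
\begin{equation}\label{drift}
b=\frac1{2\mu}\dv(\mu S).
\end{equation}
Ergodic diffusions on the real line and overdamped Langevin equations are of this form.

When the drift is parametric, inference for $\alpha$ has a long history; see Florens-Zmirou \cite{FZ} and Yoshida \cite{Yo}. Gobet \cite{Go} identified the Fisher information, with no restriction on the speed at which $h\to0$. Explicit procedures usually need such a restriction. Kessler \cite{Ke} and Uchida and Yoshida \cite{UY} weakened it to $nh^p\to0$ for a given $p$, and exact martingale estimating functions avoid it (S{\o}rensen \cite{So}). These improvements use a correct model for the drift.

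Kitagawa and Uchida \cite{KiU} studied joint tests for the two coefficients. Kawai and Uchida \cite{KU} proposed to test them separately, so that a rejection can be attributed to one of them. Their first step concerns
\begin{equation}\label{hyp}
H_0:\ \alpha_1=\dots=\alpha_r=0,\qquad H_1:\ \text{not }H_0 ,
\end{equation}
and its three statistics do not involve the drift. The price is the condition $nh^2\to0$, because the quasi-score has a bias of order $h$. We ask whether this price has to be paid.

On the torus, for a drift with $s$ bounded derivatives, the answer is governed by the condition
\begin{equation}\tag{C}\label{C}
d<4(s+1)\qquad\text{or}\qquad nh^{2(s+1)}\to0 .
\end{equation}
If $S$ is smooth and identifiable and \eqref{C} holds, the bias can be estimated with error $o_P(n^{-1/2})$. The corrected tests then have the limits of the parametric theory, uniformly over bounded sets of drifts (Theorems \ref{t1} and \ref{t2}). In dimension at most three, a bounded measurable drift thus costs nothing, however slowly $h\to0$. If \eqref{C} fails and $S$ is a constant multiple of the identity, no test has these properties (Theorem \ref{t3}). Theorem \ref{t4} carries the estimator and the Wald test over to $\R^d$ under additional conditions, among them a Poincar\'e inequality and $h\log n\to0$.

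The threshold has a simple explanation. A ripple in $\mu$ of wavelength $1/K$ and height $K^{-s-1}$ lowers the apparent diffusivity by about $K^{-2s-2}$, once $K^2h$ is large. This matters up to $K\asymp n^{1/(4s+4)}$. By \eqref{drift} the ripple must also appear in the empirical distribution of the observations, where it can be measured accurately enough if $K^d\ll n$.

The closest earlier work known to us is Kristensen \cite{Kr}. Following A\"it-Sahalia \cite{AS}, he eliminates an unspecified coefficient through the invariant density, and obtains $\sqrt n$-consistent estimators for smooth scalar diffusions at a fixed step. Gobet, Hoffmann and Rei\ss\ \cite{GHR} and Chorowski \cite{Ch} estimate a scalar volatility nonparametrically, the latter across sampling frequencies. Nishiyama \cite{Ni} treats a parametric drift with an unknown diffusion coefficient. Pavliotis and Stuart \cite{PS} and Cotter and Pavliotis \cite{CP} analyse particular estimators under rapidly oscillating drifts.

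Several of our tools are borrowed. The smoothness threshold $d/4$ is familiar from integral functionals of a density \cite{BR,BM}. Taylor expansions with sample splitting are used in \cite{INK,KL}, and combinations of several lags in \cite{Zh}. The lower bound uses correctors from homogenization \cite{BLP}, inclusions modelled on those of Hashin and Shtrikman \cite{HS}, and the exponential twisting of Davies \cite{Da}.

Section 2 fixes the setting and Section 3 contains the procedures and the theorems. Two examples are discussed in Section 4. All proofs are in Section 5.

\section{Notation and assumptions}

Except in Section \ref{sRd}, the state space is $\T=(\R/2\pi\mathbb Z)^d$ with normalized Lebesgue measure. We write $\|\cdot\|_p$ for the $L^p$ norm, $W^{j,p}$ and $H^j=W^{j,2}$ for the Sobolev spaces, and $E_d$ for the identity matrix. The dot product is bilinear, also for complex vectors. The set $\Theta$ is compact and convex with non-empty interior, and the set $\Theta_0$ of its points satisfying $H_0$ is non-empty. The integer $s\ge0$ is fixed, and $\gamma:=s+1$. We always assume $h\to0$ and $nh\to\infty$.

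\begin{enumerate}
\item[\bf A1] $S$ is positive definite and $C^\infty$ in $(x,\alpha)$, for $\alpha$ in a neighbourhood of $\Theta$.
\item[\bf A2] The map $\alpha\mapsto S(\cdot,\alpha)$ is injective on $\Theta$. For every $\alpha\in\Theta$, the functions $\partial_{\alpha_j}S(\cdot,\alpha)$, $1\le j\le p_1$, are linearly independent.
\end{enumerate}

Let $\cM_s(\rho)$ be the set of probability densities with $\|\log\mu\|_{W^{\gamma,\infty}}\le\rho$. As $\rho$ varies, \eqref{drift} runs through all reversible drifts in $W^{s,\infty}$. The stationary law is denoted by $P_{\alpha,\mu}$. Its semigroup is $e^{-tA}$, where $Au=-(2\mu)^{-1}\dv(\mu S\nabla u)$ is self-adjoint for the inner product $\langle\cdot,\cdot\rangle_\mu$ of $L^2(\mu)$.

We call a sequence $(\alpha_n,\mu_n)$ of true parameters \emph{admissible} if $\alpha_n\to\alpha_0\in\mathrm{Int}(\Theta)$, all $\mu_n$ belong to one set $\cM_s(\rho)$, and $\mu_n\to\mu_0$ uniformly. Since $\cM_s(\rho)$ is compact for uniform convergence, statements along all admissible sequences are uniform over $\cM_s(\rho)$. We set
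\[
I^{(jl)}=\frac12\int\tr\big(S^{-1}(\partial_{\alpha_j}S)S^{-1}(\partial_{\alpha_l}S)\big)(x,\alpha_0)\,\mu_0(x)\,dx .
\]
The matrix $I$ is positive definite by {\bf A2}. It is the Fisher information for $\alpha$ in the parametric theory \cite{Go,KU}.

\section{Main results}

\subsection{Estimation of the bias of the quasi-score}

Let $\sin(y-x)$, taken coordinatewise, serve as a periodic version of the increment $y-x$. Put
\[
u_{t,\alpha}(x,y)=-\frac1{2t}\sin(y-x)^\top S^{-1}(x,\alpha)\sin(y-x)-\frac12\log\det S(x,\alpha),\qquad \psi_{t,\alpha}=\partial_\alpha u_{t,\alpha},
\]
and $U_n(\alpha)=\sum_{i=1}^nu_{h,\alpha}(X_{(i-1)h},X_{ih})$. For a positive Lipschitz function $\nu$, define
\[
F_t(\alpha,\nu)=\int E_x^{\alpha,\nu}\big[\psi_{t,\alpha}(x,X_t)\big]\,\nu(x)\,dx ,
\]
where $E_x^{\alpha,\nu}$ refers to the diffusion started at $x$ with matrix $S(\cdot,\alpha)$ and drift $(2\nu)^{-1}\dv(\nu S)$. This is a known functional, and $F_h(\alpha,\mu)$ is the bias of $n^{-1}\partial_\alpha U_n(\alpha)$ under $P_{\alpha,\mu}$. Set $K=\lceil n^{2/(8\gamma-1)}\rceil$, so that
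\begin{equation}\label{K}
K^{4\gamma-1}=o(n),\qquad K^{-2\gamma}=o(n^{-1/2}),\qquad K^2=O(n^{4/7}).
\end{equation}

\emph{Case 1: $d<4\gamma$ and $hK^2\ge1$.} Let $M=5(d+1)$, $J=\lceil n^{1/(2M)}\rceil$ and $n'=\lfloor n/(2M+2)\rfloor$. Fix a smooth even function $\varrho$ on $\R^d$ which equals $1$ for $|k|\le1$ and $0$ for $|k|\ge2$. Put $V_K(x)=\sum_{k\in\mathbb Z^d}\varrho(k/K)e^{ik\cdot x}$. For $0\le j\le M$, let $\pi_j$ be the empirical distribution of the $X_{ih}$ with $2jn'<i\le(2j+1)n'$. Set $\hat\mu_0=V_J*\pi_0$ and $\hat\mu_j=V_K*\pi_j$ for $j\ge1$. With $D^m$ the $m$-th directional derivative in $\nu$, define
\begin{equation}\label{est1}
\hat F_n(\alpha)=\sum_{m=0}^M\frac1{m!}D^mF_h(\alpha,\hat\mu_0)[\hat\mu_1-\hat\mu_0,\dots,\hat\mu_m-\hat\mu_0].
\end{equation}
If $\hat\mu_0$ is not positive, put $\hat F_n=0$. The derivatives are computed in Lemma \ref{l3}.

\emph{Case 2: otherwise.} Let $N=\lceil(nh^{2\gamma})^{-1/(4\gamma)}\rceil$, and let $l_0,\dots,l_s$ be the Lagrange polynomials of the nodes $0,\dots,s$. Let $\bar\psi_q(\alpha)$ be the average of $\psi_{qh,\alpha}(X_{(i-1)qh},X_{iqh})$ over $1\le i\le n/q$. Define
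\begin{equation}\label{est2}
\hat F_n(\alpha)=\sum_{j=1}^sl_j(1/N)\,\bar\psi_{jN}(\alpha).
\end{equation}

\begin{theorem}\label{t1}
Assume {\bf A1} and \eqref{C}. Along every admissible sequence,
\[
\sup_{\alpha\in\Theta}\frac{|\hat F_n(\alpha)-F_h(\alpha_n,\mu_n)|}{n^{-1/2}+|\alpha-\alpha_n|}\overset{P}{\to}0 .
\]
\end{theorem}

\subsection{Asymptotic distributions and consistency of the tests}

Let $\bar\alpha_n$ maximize $U_n$ over $\Theta$. Let $\check\alpha_n$ minimize $|n^{-1}\partial_\alpha U_n(\alpha)-\hat F_n(\alpha)|$ over the $\alpha\in\Theta$ with $|\alpha-\bar\alpha_n|\le h^{1/2}+n^{-1/4}$. The corrected quasi log likelihood is
\[
U_n^*(\alpha)=U_n(\alpha)-n\,\hat F_n(\check\alpha_n)\cdot\alpha .
\]
Let $\hat\alpha_n$ and $\tilde\alpha_n$ maximize $U_n^*$ over $\Theta$ and $\Theta_0$, respectively. With $\hat I_n=-n^{-1}\partial_\alpha^2U_n(\hat\alpha_n)$, put
\begin{gather*}
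\Lambda_n=2\big(U_n^*(\hat\alpha_n)-U_n^*(\tilde\alpha_n)\big),\qquad
W_n=n(\hat\alpha_n-\tilde\alpha_n)^\top\hat I_n(\hat\alpha_n-\tilde\alpha_n),\\
R_n=n^{-1}\partial_\alpha U_n^*(\tilde\alpha_n)^\top\hat I_n^{-1}\partial_\alpha U_n^*(\tilde\alpha_n),
\end{gather*}
where $R_n=0$ if $\hat I_n$ is singular. We write $\alpha^{(1)}$ for the first $r$ coordinates of $\alpha$, and $I_*$ for the inverse of the upper left $r\times r$ block of $I^{-1}$.

\begin{theorem}\label{t2}
Assume {\bf A1}, {\bf A2} and \eqref{C}. The following hold along every admissible sequence.
\begin{enumerate}
\item[(i)] $\sqrt n(\hat\alpha_n-\alpha_n)\overset{d}{\to}N(0,I^{-1})$.
\item[(ii)] If $\sqrt n\,\alpha_n^{(1)}\to u\in\R^r$, then $\Lambda_n$, $W_n$ and $R_n$ converge in distribution to the non-central law $\chi_r^2(u^\top I_*u)$. Under $H_0$ the limit is $\chi_r^2$.
\item[(iii)] If $\sqrt n\,|\alpha_n^{(1)}|\to\infty$, then $\Lambda_n$ and $W_n$ tend to infinity in probability.
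\end{enumerate}
\end{theorem}

\subsection{Necessity of the condition}

\begin{theorem}\label{t3}
Let $S=\alpha E_d$, where $\Theta\subset(0,\infty)$, and let $\alpha_0\in\mathrm{Int}(\Theta)$.
\begin{enumerate}
\item[(i)] Assume $d\ge4(s+1)$ and $\liminf nh^{2(s+1)}>0$. Let $\phi_n$ be tests such that
\[
\limsup_{n\to\infty}\sup_{\mu\in\cM_s(\rho)}E_{\alpha_0,\mu}[\phi_n]\le\varepsilon\qquad\text{for every }\rho .
\]
Then for every $u>0$, the power against Brownian motion with $\alpha=\alpha_0-u/\sqrt n$ satisfies
\[
\limsup_{n\to\infty}E_{\alpha_0-u/\sqrt n,\,1}[\phi_n]\le\varepsilon .
\]
\item[(ii)] Assume $d>4(s+1)$ and $nh^{2(s+1)}\to\infty$. For every $\rho>0$ there is a sequence $v_n\to\infty$ such that all estimators $\alpha_n^\dagger$ satisfy
\[
\liminf_{n\to\infty}\sup_{\alpha\in\Theta,\ \mu\in\cM_s(\rho)}P_{\alpha,\mu}\big(\sqrt n\,|\alpha_n^\dagger-\alpha|\ge v_n\big)\ge\tfrac12 .
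\]
\end{enumerate}
Both statements also hold along subsequences.
\end{theorem}

Theorems \ref{t2} and \ref{t3}(i) give the following dichotomy.

\begin{corollary}\label{cor}
Let $S=\alpha E_d$, $\alpha_0\in\mathrm{Int}(\Theta)$ and $\varepsilon\in(0,1)$. Condition \eqref{C} holds if and only if there are tests of $\alpha=\alpha_0$ which have asymptotic level $\varepsilon$ uniformly on every $\cM_s(\rho)$, and limiting power greater than $\varepsilon$ at $(\alpha_0+u/\sqrt n,\mu)$ for all $u\ne0$ and $\mu\in\bigcup_\rho\cM_s(\rho)$.
\end{corollary}

\subsection{Diffusions on $\R^d$}\label{sRd}

On $\R^d$ we add the following assumption.
\begin{enumerate}
\item[\bf B1] $S^{-1}$, $S$ and all derivatives of $S$ are bounded on $\R^d\times\Theta$.
\end{enumerate}
Let $\mathcal N_s(\rho)$ be the set of probability densities on $\R^d$ such that
\[
|\partial^j\log\mu(x)|\le\rho(1+|x|)^\rho\quad(|j|\le\gamma),\qquad \int|x|^2\mu\le\rho,\qquad \Var_\mu(v)\le\rho\int|\nabla v|^2\mu\quad\text{for all }v .
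\]
Admissible sequences are defined as before, with $\mathcal N_s(\rho)$ and locally uniform convergence.

\begin{theorem}\label{t4}
Assume {\bf A1}, {\bf A2}, {\bf B1}, \eqref{C} and $h\log n\to0$. There are estimators $\hat\alpha_n$ and $\hat I_n$ such that $\sqrt n(\hat\alpha_n-\alpha_n)\overset{d}{\to}N(0,I^{-1})$ and $\hat I_n\overset{P}{\to}I$ along every admissible sequence. Consequently the Wald statistic $n(\hat\alpha_n^{(1)})^\top(\hat I_n)_*\hat\alpha_n^{(1)}$ satisfies (ii) and (iii) of Theorem \ref{t2}.
\end{theorem}

\begin{remark}
The results are asymptotic. The order $M$ in \eqref{est1} was chosen to keep the proof short, and we make no claim about finite samples. We do not determine the best rate of estimation when \eqref{C} fails.
\end{remark}

\section{Examples}

\subsection{Scalar diffusions}

Let $d=1$, let the state space be $\R$, and assume {\bf A1}, {\bf A2} and {\bf B1}. Let $b$ be measurable and of polynomial growth, with $\mathrm{sign}(x)b(x)\le-c<0$ for large $|x|$. Then $\mu\propto S^{-1}\exp\int_0^x2b/S$ belongs to some $\mathcal N_0(\rho)$; the Poincar\'e inequality follows from Muckenhoupt's criterion. Theorem \ref{t4} therefore gives a test of \eqref{hyp} with the parametric local power whenever $h\log n\to0$.

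Both models simulated in \cite{KU} are covered, in their stationary versions and with $a$ bounded away from zero. The first is $dX_t=-(X_t-\beta)dt+\alpha\,dW_t$. There the uncorrected estimator $(nh)^{-1}\sum_i(X_{ih}-X_{(i-1)h})^2$ of $\alpha^2$ has mean $\alpha^2(1-e^{-h})/h$ and variance $O(1/n)$. If $nh^2\to\infty$, the uncorrected tests thus reject a true hypothesis with probability tending to one.

\subsection{Langevin dynamics}

Let $dX_t=-\nabla V(X_t)dt+\sqrt\alpha\,dW_t$ on $\T$, with an unknown potential $V$. Corollary \ref{cor} gives the exact sampling condition for testing $\alpha$ at the scale $n^{-1/2}$.
\begin{center}
\begin{tabular}{l|c|c}
drift & no condition & necessary and sufficient condition otherwise\\ \hline
bounded ($s=0$) & $d\le3$ & $nh^2\to0$\\
Lipschitz ($s=1$) & $d\le7$ & $nh^4\to0$\\
$s=2$ & $d\le11$ & $nh^6\to0$
\end{tabular}
\end{center}

\section{Proofs}

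Constants $c,C$ do not depend on $n$, on $h$, on $\alpha\in\Theta$ or on $\mu\in\cM_s(\rho)$. For $0<t\le1$ we put
\[
\tn{G}_t=\|G\|_2+t^{-1/2}\|G\|_{H^{-1}},\qquad \tn{G}=\tn{G}_h .
\]

\subsection{Proofs of Theorems \ref{t1} and \ref{t2}}

\begin{lemma}\label{l1}
\begin{enumerate}
\item[(i)] $\Var\big(q^{-1}\sum_{i=1}^qG(X_{it})\big)\le Cq^{-1}\tn{G}_t^2$ for $0<t\le1$ and $q\ge1$.
\item[(ii)] The transition density satisfies $p_t(x,y)\le C(1+t^{-d/2})$ for $t>0$. Moreover, as $t\to\infty$, $\int\|p_t(x,\cdot)-\mu\|_1\,\mu(x)dx\to0$ uniformly in $(\alpha,\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $G_0=G-\int G\mu$. We have $\sum_{j\in\mathbb Z}e^{-|j|t\lambda}\le1+2/(t\lambda)$. By the spectral theorem, the variance is at most $q^{-1}\{\langle G_0,G_0\rangle_\mu+2t^{-1}\langle G_0,A^{-1}G_0\rangle_\mu\}$. The last inner product is the supremum of $(\int Gv\mu)^2$ over the $v$ with $\int v\mu=0$ and $\frac12\int S\nabla v\cdot\nabla v\,\mu\le1$. For such $v$, the Poincar\'e inequality gives $\|v\mu\|_{H^1}\le C$.

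(ii) The function $v(t,y)=p_t(x,y)/\mu(y)$ is a non-negative solution of $\partial_tv=-Av$ with $\int v\mu=1$. The parabolic Harnack inequality \cite{ArS} gives $v(t,y)\le Cv(t+(t\wedge1),y')$ for $|y-y'|^2\le t\wedge1$. Integrating in $y'$ proves the first claim. The second follows from the boundedness of $v(1,\cdot)$ and the spectral gap.
\end{proof}

We treat one coordinate of $\psi$ at a time, and write $H=S^{-1}(\partial_{\alpha_j}S)S^{-1}$. Then
\begin{equation}\label{prod}
\psi_{t,\alpha}(x,y)=t^{-1}k(x,y)-\tfrac12\tr(HS)(x),\qquad k(x,y)=\sum_lf_l(x,\alpha)g_l(y).
\end{equation}
The sum is finite, and $f_l$, $g_l$ are smooth. On the diagonal, $k$ and $\nabla_yk$ vanish. Hence $\sum_lf_lg_l=0$ and $\sum_lf_lAg_l=-\frac12\tr(HS)$, whatever the drift. Put
\[
\Psi(\lambda)=\frac{e^{-\lambda}-1+\lambda}{\lambda^2}=\int_0^1(1-v)e^{-v\lambda}dv,\qquad m_t(x)=E_x^{\alpha,\mu}[\psi_{t,\alpha}(x,X_t)] .
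\]
Then $m_t=t^{-1}\sum_lf_l\,(e^{-tA}-1+tA)g_l$. Thus for $v\in H^2$,
\begin{equation}\label{rep}
\int v\,m_t\,\mu=\sum_l\big\langle A(vf_l),\,t\Psi(tA)Ag_l\big\rangle_\mu .
\end{equation}
For $v=1$ this is a formula for $F_t(\alpha,\mu)$, valid for every positive Lipschitz $\mu$. In particular $|F_t|\le Ct$.

\begin{lemma}\label{l2}
\begin{enumerate}
\item[(i)] Up to an error of at most $Ct^{s+1}$, $F_t(\alpha,\mu)$ is a polynomial in $t$ of degree at most $s$ without constant term.
\item[(ii)] Under $P_{\alpha,\mu}$, $\Var(\bar\psi_q(\alpha))\le Cq/n$ if $qh\le1$ and $q\le n$.
\item[(iii)] Along admissible sequences, $\Delta_n:=n^{-1/2}\{\partial_\alpha U_n(\alpha_n)-nF_h(\alpha_n,\mu_n)\}\overset{d}{\to}N(0,I)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $b\in W^{s,\infty}$, the operator $A$ maps $H^{j+2}$ to $H^j$ for $j\le s$. Also $H^1$ is the domain of $A^{1/2}$. Hence $A^{s/2}Af_l$ and $A^{s/2}Ag_l$ are bounded in $L^2(\mu)$. For $\lambda\ge0$, $\Psi(\lambda)$ differs from its Taylor polynomial of degree $s-1$ by at most $\lambda^s$. Apply the spectral theorem in \eqref{rep}.

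(ii), (iii) The drift is bounded. So, given $X_0=x$,
\begin{equation}\label{euler}
t^{-1/2}\sin(X_t-x)=t^{-1/2}a(x,\alpha)W_t+O(\sqrt t)\qquad\text{in every }L^p .
\end{equation}
Therefore $|m_t|\le C\sqrt t$ and the conditional fourth moments of $\psi$ are bounded. The conditional covariance of $\psi$ is $\frac12\tr(S^{-1}\partial_{\alpha_j}S\,S^{-1}\partial_{\alpha_l}S)+O(\sqrt t)$.

By \eqref{rep}, $\|m_t\mu\|_{H^{-2}}\le Ct$. Interpolation gives $\|m_t\mu\|_{H^{-1}}\le Ct^{3/4}$. As $1/\mu$ is Lipschitz, $\tn{m_t}_t\le Ct^{1/4}$. Write each summand $\psi$ as a martingale difference plus $m_t(X_{(i-1)t})$. By Lemma \ref{l1}(i), the centred sum of the second parts has variance $O(\sqrt t)$ times the number of terms. This proves (ii). The martingale central limit theorem gives (iii), because the averaged conditional covariance tends to $I$ by Lemma \ref{l1}(i).
\end{proof}

Next we study the dependence of $F_h$ on the density. Let $\nu\ge c$ and $\|\nu\|_{W^{1,\infty}}\le C$. Let $\Gamma$ be the contour $\mathrm{Re}\,\zeta+\frac12|\mathrm{Im}\,\zeta|=1$, oriented upwards. Laplace inversion gives
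\[
h\Psi(hA)=\frac1{2\pi i}\int_\Gamma e^\zeta\zeta^{-2}(\zeta/h+A)^{-1}d\zeta .
\]
Put $\cD u=(\nabla u,h^{-1/2}u)$ and $\Sigma=\mathrm{diag}(S/2,\zeta)$. For $Z:\T\to\mathbb C^{d+1}$, let $\cG_\nu Z=\cD u$, where $u$ solves
\begin{equation}\label{weak}
\int\nu\,\Sigma\cD u\cdot\cD v=\int Z\cdot\cD v\qquad\text{for all smooth }v .
\end{equation}
The operator $\cG=\cG_\nu$ is symmetric for the pairing $\int Z\cdot Z'$. For $f=f_l$ and $g=g_l$, set
\[
\bar f=(\nabla f,0),\qquad c_f=\cG(\nu\Sigma\bar f),\qquad e_f=\bar f-c_f ,
\]
define $\bar g,c_g,e_g$ in the same way, and put $w=\Sigma\bar f\cdot\bar g-\Sigma e_f\cdot e_g$. Then \eqref{rep} becomes
\begin{equation}\label{FB}
F_h(\alpha,\nu)=\sum_l\frac1{2\pi i}\int_\Gamma e^\zeta\zeta^{-2}B_l(\nu)\,d\zeta,\qquad B_l(\nu)=\int\nu\,\Sigma\bar f\cdot c_g=\int\nu\,\Sigma c_f\cdot c_g .
\end{equation}
The symbol $\lesssim$ will allow a factor $C|\zeta|^C$, which is harmless in \eqref{FB}.

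\begin{lemma}\label{l3}
Let $1<p<\infty$ and let $h$ be small.
\begin{enumerate}
\item[(i)] $\|\cG Z\|_p\lesssim\|Z\|_p$ and $\|\cG(Z',0)\|_p\lesssim\sqrt h\,\|Z'\|_{W^{1,p}}$. In particular, $\|c_f\|_p+\|c_g\|_p\lesssim\sqrt h$.
\item[(ii)] $\tn{w}\lesssim\sqrt h$ and $\tn{\Sigma e_f\cdot\cG Z}+\tn{\Sigma e_g\cdot\cG Z}\lesssim\|Z\|_4$.
\item[(iii)] The bounds in (i) and (ii) hold for all $\alpha$-derivatives of the functions and operators concerned. If $\|\nu\|_{W^{\gamma,\infty}}\le C$, then $\|w\|_{H^\gamma}\lesssim1$.
\item[(iv)] If $\nu+\delta$ satisfies the same conditions as $\nu$, then for every $q\ge1$,
\[
\Big|B_l(\nu+\delta)-B_l(\nu)-\sum_{m=1}^qT_m[\delta,\dots,\delta]\Big|\lesssim\|\delta\|_\infty^{q+1},
\]
where $T_1[\delta]=\int\delta w$ and, for $m\ge2$,
\[
T_m[\delta_1,\dots,\delta_m]=(-1)^m\int\delta_1\Sigma e_f\cdot(\cG\delta_2\Sigma)\cdots(\cG\delta_m\Sigma)e_g .
\]
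\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\lambda=\zeta/h$ and $Z=(Z',Z_0)$. Equation \eqref{weak} reads $\nu(\lambda+A)u=-\dv Z'+h^{-1/2}Z_0$. We use Agmon's estimate \cite{Ag}: for $|\arg\lambda|\le3\pi/4$ and $|\lambda|$ large, $\lambda+A:W^{2,p}\to L^p$ is invertible and
\[
|\lambda|\|u\|_p+|\lambda|^{1/2}\|\nabla u\|_p+\|\nabla^2u\|_p\le C\|(\lambda+A)u\|_p .
\]
The constant is uniform, because the principal part is smooth and the bounded first order term can be absorbed. This proves the second bound.

With $\mathcal L=|\lambda|-\Delta$ and $\mathcal A=\nu(\lambda+A)$, the estimate says that $\mathcal L\mathcal A^{-1}$ is uniformly bounded on every $L^p$. By duality so is $\mathcal A^{-1}\mathcal L$, and by interpolation so is $\mathcal L^{1/2}\mathcal A^{-1}\mathcal L^{1/2}$. This is the first bound.

(ii) We have $\Sigma\bar f\cdot\cD u=\frac12S\nabla f\cdot\nabla u$. Its $H^{-1}$ norm is at most $C\|u\|_2\le C\sqrt h\|\cD u\|_2$. Hence
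\[
\tn{\Sigma\bar f\cdot\cD u}\lesssim\|\cD u\|_2,\qquad \tn{\Sigma c_f\cdot\cD u}\lesssim h^{-1/2}\|c_f\|_4\|\cD u\|_4\lesssim\|\cD u\|_4 ,
\]
and the same holds for $g$. Both claims follow, since $w=\Sigma e_f\cdot c_g+\Sigma\bar g\cdot c_f$.

(iii) The resolvent identity gives $\partial_\alpha\cG=-\cG(\nu\,\partial_\alpha\Sigma)\cG$. Every derivative of $\cG$ is thus a sum of products which begin and end with $\cG$. The derivatives of $\Sigma\bar f$ and $\Sigma\bar g$ are smooth and have last coordinate zero. So the proofs above apply term by term.

Similarly, $\partial_{x_j}\cG Z=\cG\partial_{x_j}Z-\cG\,\partial_{x_j}(\nu\Sigma)\,\cG Z$. By induction, $\cG$ is bounded on $W^{\gamma,4}$ when $\nu$ is bounded in $W^{\gamma,\infty}$. Then $e_f$ and $e_g$ are bounded in $W^{\gamma,4}$, and $w$ is bounded in $H^\gamma$.

(iv) Let primes refer to $\nu'=\nu+\delta$. For all $v$ we have $\int\nu\Sigma e_g\cdot\cD v=0=\int\nu'\Sigma e_g'\cdot\cD v$, and likewise for $f$. Hence $e_g'=e_g-\cG'(\delta\Sigma e_g)$, and
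\[
\int\nu'\Sigma\bar f\cdot e_g'=\int\nu'\Sigma e_f\cdot e_g'=\int\nu\Sigma\bar f\cdot e_g+\int\delta\,\Sigma e_f\cdot e_g-\int\delta\,\Sigma e_f\cdot\cG'(\delta\Sigma e_g).
\]
Subtracting this from $\int\nu'\Sigma\bar f\cdot\bar g$ yields
\[
B_l(\nu')=B_l(\nu)+\int\delta w+\int\delta\,\Sigma e_f\cdot\cG'(\delta\Sigma e_g).
\]
Now iterate $\cG'=\cG-\cG\delta\Sigma\cG'$ and use (i) with $p=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By passing to subsequences, we may treat the two cases separately. We write $\mu=\mu_n$.

\emph{Case 2.} Here $nh^{2\gamma}\to0$, by \eqref{C} or by $h<K^{-2}$ and \eqref{K}. Hence $N\to\infty$, $Nh\to0$ and $\sqrt nN^sh^{s+1}\to0$. For $j\ge1$ we have $l_j(1/N)=O(1/N)$. By Lemma \ref{l2}(i), $\hat F_n(\alpha_n)$ has mean $F_h(\alpha_n,\mu)+O(N^sh^{s+1})$. By Lemma \ref{l2}(ii), its variance is $O(1/(Nn))$. Finally, $\sup_\alpha|\partial_\alpha\hat F_n|=O_P(1/N)$ by \eqref{euler}. The claim follows.

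\emph{Case 1.} By \eqref{FB} and Lemma \ref{l3}, $|\partial_\alpha F_h(\alpha,\mu)|\le Ch$. So it suffices to prove
\begin{equation}\label{goal}
\sup_\alpha|\hat F_n(\alpha)-F_h(\alpha,\mu)|=o_P(n^{-1/2}).
\end{equation}
The blocks are separated by a time $n'h\to\infty$. By Lemma \ref{l1}(ii), their joint law is at total variation distance $o(1)$ from the product of their laws. We may therefore assume that they are independent.

\emph{Step 1: the pilot.} By \eqref{K}, $nh\ge cn^{3/7}$. Each Fourier coefficient of $\pi_0$ has variance $O(1/(nh))$. Hence
\[
\|\hat\mu_0-V_J*\mu\|_{W^{1,\infty}}=O_P(J^{d+1}n^{-3/14})=o_P(1/J).
\]
Recall that $\|V_K\|_1\le C$ and $\|V_K*\mu-\mu\|_\infty\le CK^{-\gamma}$, and likewise for $J$. Put $\nu=\hat\mu_0$ and $\bar\delta=V_K*\mu-\nu$. With probability tending to one,
\[
\nu\ge c,\qquad \|\nu\|_{W^{1,\infty}}+\|\bar\delta\|_{W^{1,\infty}}\le C,\qquad \|\bar\delta\|_\infty\le C/J .
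\]
We condition on such a $\nu$, and write $\hat\mu_j-\nu=\bar\delta+\xi_j$. The $\xi_j$ are independent and centred.

\emph{Step 2: the noise.} For deterministic $G$, the variable $\int G\xi_j$ is a centred empirical mean of $V_K*G$. By Lemma \ref{l1}(i),
\begin{equation}\label{lin}
E\Big|\int G\xi_j\Big|^2\le\frac Cn\tn{G}^2 .
\end{equation}
We claim also that
\begin{equation}\label{Lp}
E\|\xi_j\|_p^p\to0\qquad\text{for every }p<\infty .
\end{equation}
Since $h^{-1}\le K^2$ and $d\le4\gamma-1$, we have $\tn{V_K}^2\le C(K^d+K^2\log K)=o(n)$. Thus $\sup_xE\,\xi_j(x)^2\to0$. Next let $G=|V_K(x-\cdot)|$. By Lemma \ref{l1}(ii),
\[
\sum_{i=0}^n\|e^{-ihA}G\|_\infty\le C\Big(K^d+n+h^{-1}\int_0^1\min(K^d,t^{-d/2})\,dt\Big)\le Cn .
\]
Expand the $q$-th power of $\sum_iG(X_{ih})$, order the indices and use the Markov property. This gives $E(\sum_iG(X_{ih}))^q\le q!\,(Cn)^q$. So all moments of $\xi_j(x)$ are bounded, and \eqref{Lp} follows by interpolation.

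\emph{Step 3: the terms without noise.} Expand \eqref{est1} by multilinearity. The terms containing no $\xi_j$ form the Taylor polynomial of $F_h(\alpha,V_K*\mu)$ at $\nu$. By Lemma \ref{l3}(iv), the remainder is $O(J^{-M-1})=o(n^{-1/2})$.

Now apply Lemma \ref{l3}(iv) at $\mu$, with $q=1$ and $\delta=V_K*\mu-\mu$. This $\delta$ has no frequencies below $K$, so $\|\delta\|_{H^{-\gamma}}\le CK^{-2\gamma}$. With Lemma \ref{l3}(iii) we obtain
\[
|F_h(\alpha,V_K*\mu)-F_h(\alpha,\mu)|\le C(\|\delta\|_{H^{-\gamma}}+\|\delta\|_\infty^2)\le CK^{-2\gamma}=o(n^{-1/2}).
\]

\emph{Step 4: the terms with noise.} These are finitely many contour integrals of terms $T_m[\delta_1,\dots,\delta_m]$. Each $\delta_i$ is $\bar\delta$ or one of the $\xi_j$. At least one $\xi_j$ occurs, and none occurs twice. We write such a term as $\int G_\alpha\xi_j$, with $G_\alpha$ independent of $\xi_j$, and show that $E\tn{G_\alpha}^2\lesssim o(1)$.
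\begin{enumerate}
\item[(a)] If $m=1$, then $G_\alpha=w$ and $\tn{w}\lesssim\sqrt h$.
\item[(b)] If $m\ge2$ and $\delta_1=\xi_j$, then Lemma \ref{l3}(i), (ii) and H\"older's inequality give $\tn{G_\alpha}\lesssim\prod_{i\ge2}\|\delta_i\|_{4m}$. The product tends to zero in mean square by \eqref{Lp} and Step 1. If $\delta_m$ is a noise, use the symmetry of $\cG$.
\item[(c]] Otherwise $\delta_1=\delta_m=\bar\delta$, and $\delta_i=\xi_j$ for some $1<i<m$. By symmetry,
\[
G_\alpha=\pm\Sigma\big[(\cG\delta_{i-1}\Sigma)\cdots(\cG\delta_1\Sigma)e_f\big]\cdot\big[(\cG\delta_{i+1}\Sigma)\cdots(\cG\delta_m\Sigma)e_g\big].
\]
By Lemma \ref{l3}(i), $\cG(\bar\delta\Sigma e_f)=\cG(\bar\delta\Sigma\bar f)-\cG(\bar\delta\Sigma c_f)$ has norm $\lesssim\sqrt h$ in every $L^p$. The same holds for $g$. H\"older's inequality and \eqref{Lp} give $E\|G_\alpha\|_2^2\lesssim h^2$, so $E\tn{G_\alpha}^2\lesssim h$.
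\end{enumerate}
By Lemma \ref{l3}(iii), the same bounds hold for the $\alpha$-derivatives of $G_\alpha$. Sobolev's inequality on $\Theta$ and \eqref{lin} give
\[
E\sup_\alpha\Big|\int G_\alpha\xi_j\Big|^2\le\frac Cn\sum_{|i|\le p_1}\int_\Theta E\tn{\partial_\alpha^iG_\alpha}^2d\alpha\lesssim o(1/n).
\]
Integration over $\Gamma$ completes the proof of \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By \eqref{euler} and Lemma \ref{l1}(i), $n^{-1}U_n$ and its first two derivatives converge in probability to the function
\[
-\frac12\int\big\{\tr\big(S^{-1}(x,\alpha)S(x,\alpha_0)\big)+\log\det S(x,\alpha)\big\}\mu_0(x)\,dx
\]
and its derivatives. The convergence is uniform on $\Theta$, because the third derivatives of $n^{-1}U_n$ are uniformly $O_P(1)$. By {\bf A2}, the limit has the unique maximizer $\alpha_0$, where its Hessian is $-I$. Lemma \ref{l2}(iii) then gives $\bar\alpha_n-\alpha_n=O_P(h+n^{-1/2})$.

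With probability tending to one, $\alpha_n$ therefore belongs to the shrinking ball in the definition of $\check\alpha_n$. By Theorem \ref{t1}, uniformly on this ball,
\[
n^{-1}\partial_\alpha U_n(\alpha)-\hat F_n(\alpha)=n^{-1/2}\Delta_n-I(\alpha-\alpha_n)+o_P(n^{-1/2}+|\alpha-\alpha_n|).
\]
Comparing the values at $\check\alpha_n$ and $\alpha_n$ gives $\check\alpha_n-\alpha_n=O_P(n^{-1/2})$. A second use of Theorem \ref{t1} yields
\[
n^{-1/2}\partial_\alpha U_n^*(\alpha_n)=\Delta_n+o_P(1).
\]
The functions $n^{-1}U_n^*$ and $n^{-1}U_n$ have the same Hessian and the same limit. Hence $\hat\alpha_n$ is consistent, and $\hat v:=\sqrt n(\hat\alpha_n-\alpha_n)=I^{-1}\Delta_n+o_P(1)$. This proves (i).

In (ii) we have $\alpha_0\in\Theta_0$, so $\tilde\alpha_n$ is consistent too. By Taylor's formula, $\tilde v:=\sqrt n(\tilde\alpha_n-\alpha_n)$ is, up to $o_P(1)$, the projection of $\hat v$ on $\{v:v^{(1)}=-u\}$ in the metric $I$. Also $n^{-1/2}\partial_\alpha U_n^*(\tilde\alpha_n)=I(\hat v-\tilde v)+o_P(1)$. Thus each of the three statistics equals
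\[
(\hat v-\tilde v)^\top I(\hat v-\tilde v)+o_P(1)=(\hat v^{(1)}+u)^\top I_*(\hat v^{(1)}+u)+o_P(1).
\]
Since $\hat v^{(1)}\overset{d}{\to}N(0,I_*^{-1})$, (ii) follows.

Finally, with probability tending to one, $U_n^*(\hat\alpha_n)-U_n^*(\alpha)\ge cn|\alpha-\hat\alpha_n|^2$ on $\Theta$. So $\Lambda_n$ and $W_n$ are at least $cn|\hat\alpha_n^{(1)}|^2$, and (iii) follows from (i).
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

We compare Brownian motion with a diffusion of slightly larger diffusivity in a random, rapidly oscillating potential. We may suppose that the lift of $X$ to $\R^d$ is observed, since this only adds information.

Fix $\alpha'\in\Theta$ and an integer $K$, no longer the one in \eqref{K}. Measure time in units of $h$ and length in units of $(\alpha'h/2)^{1/2}$. The torus now has side $L=2\pi(\alpha'h/2)^{-1/2}\ge1$, and the sampling step is $1$. The law $P_0:=P_{\alpha',1}$ has generator $\Delta$ and transition density $p^0(x,y)=(4\pi)^{-d/2}e^{-|y-x|^2/4}$. Put $\kappa=K/L$, and assume $\kappa\ge1$.

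Let $G$ be smooth, radial and supported in $\{|x|<1/2\}$, with $\int(\Delta G)^2=1$. For $\omega=(\omega_m)$ indexed by $(\mathbb Z/K\mathbb Z)^d$, with $|\omega_m|\le1$, set
\[
\Phi(x)=\kappa^{-2}\sum_{m\in\mathbb Z^d}\omega_mG(\kappa x-m),\qquad \chi=\nabla\Phi,\qquad \varphi=\Delta\Phi .
\]
Then $|\nabla^j\Phi|\le C\kappa^{j-2}$. Let $p^\lambda$ be the transition density at time $1$ of the generator
\[
\sigma\mu^{-1}\dv(\mu\nabla\,\cdot\,),\qquad \mu=1+\lambda\varphi,\qquad \sigma=1+\lambda^2/d .
\]
Let $P_\omega$ be the corresponding stationary law of the observations. In the original units, its parameters satisfy
\begin{equation}\label{par}
\alpha=\alpha'(1+\lambda^2/d),\qquad \|\log\mu\|_{W^{\gamma,\infty}}\le C\lambda K^\gamma
\end{equation}
for small $\lambda>0$. Below, constants do not depend on $L$, $K$ or $\omega$.

We have $\mu^{-1}\dv(\mu\nabla\,\cdot\,)=\mu^{-1/2}(\Delta-\Delta\sqrt\mu/\sqrt\mu)\mu^{1/2}$. The Feynman--Kac formula for the Brownian bridge therefore gives $\partial_\lambda p^\lambda|_{\lambda=0}=p^0\ell_\omega$, where
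\begin{equation}\label{ell}
\ell_\omega(x,y)=\frac12\varphi(y)-\frac12\varphi(x)-\frac12\int_0^1\big(\Delta e^{t(1-t)\Delta}\varphi\big)(x+t(y-x))\,dt .
\end{equation}
This is linear in $\omega$, say $\ell_\omega=\sum_m\omega_m\ell_m$, and $\int p^0\ell_\omega\,dy=0$.

\begin{lemma}\label{l4}
We have $\sum_m|\ell_m|\le C$ and $|\ell_\omega(x,y)-\varphi(y)|\le C(1+|y-x|)/\kappa$.
\end{lemma}

\begin{proof}
Since $\varphi=\Delta\Phi$, we have $|\nabla^je^{t\Delta}\varphi|\le C\min(\kappa^j,\kappa^{-2}t^{-1-j/2})$. The case $j=2$ gives $|\ell_\omega|\le C$ for all $\omega$, which is the first claim.

For $t\le1/2$, replace the integrand in \eqref{ell} by $\Delta e^{t\Delta}\varphi(x)$. The total error is at most
\[
C\int_0^{1/2}\big\{t^2\min(\kappa^4,\kappa^{-2}t^{-3})+t|y-x|\min(\kappa^3,\kappa^{-2}t^{-5/2})\big\}dt\le C\,\frac{1+|y-x|}\kappa .
\]
Moreover $\int_0^{1/2}\Delta e^{t\Delta}\varphi(x)\,dt=-\varphi(x)+O(\kappa^{-2})$. In the same way, the integral over $[1/2,1]$ equals $-\varphi(y)$ up to such errors.
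\end{proof}

The next lemma says that the factor $\sigma$ cancels the second order effect of the potential.

\begin{lemma}\label{l5}
If all $\omega_m=\pm1$ and $0<\lambda\le c$, then
\[
L^{-d}\int_{[0,L]^d}\int_{\R^d}\frac{\{p^\lambda-p^0(1+\lambda\ell_\omega)\}^2}{p^0}\,dy\,dx\le C\lambda^4(\kappa^{-1}+\lambda).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to Hilbert--Schmidt norms.} Let $\vartheta=\theta+i\eta$, with $\theta\in\R^d$ and $\eta\in[0,2\pi/L]^d$. For a kernel $f$, let $f_\vartheta$ be the operator $u\mapsto\int_{\R^d}f(\cdot,y)e^{\vartheta\cdot(y-\cdot)}u(y)\,dy$ on $L$-periodic functions. By Parseval's identity, the average over $\eta$ of $\|f_\vartheta\|_{HS}^2$ equals $\int_{[0,L]^d}\int_{\R^d}f^2e^{2\theta\cdot(y-x)}dy\,dx$. Also $1/p^0=C\int e^{2\theta\cdot(y-x)-4|\theta|^2}d\theta$. The squared Hilbert--Schmidt norm is at most the product of the trace norm and the operator norm. So it suffices to prove, for $f=p^\lambda-p^0(1+\lambda\ell_\omega)$, that
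\begin{equation}\label{two}
\|f_\vartheta\|_{\rm tr}\le C\lambda^2L^de^{3|\theta|^2/2},\qquad \|f_\vartheta\|_{\rm op}\le C\lambda^2(\kappa^{-1}+\lambda)(1+|\theta|)^Ce^{3|\theta|^2/2}.
\end{equation}

\emph{Step 2: analyticity in $\lambda$.} Put $\nabla_\vartheta=\nabla+\vartheta$ and $\Delta_\vartheta=\nabla_\vartheta\cdot\nabla_\vartheta$. The symbol of $\Delta_\vartheta$ is $z=|\theta|^2-|k|^2+2i\theta\cdot k$, where $k\in\eta+(2\pi/L)\mathbb Z^d$. It satisfies $\mathrm{Re}\,z+\frac12|\mathrm{Im}\,z|\le\frac43|\theta|^2-\frac14|k|^2$. Let $\Gamma_\theta$ be the contour $\mathrm{Re}\,\zeta+\frac12|\mathrm{Im}\,\zeta|=1+\frac32|\theta|^2$. On this contour and to its right,
\[
|\zeta-z|\ge c(|\zeta|+|k|^2),\qquad |\zeta|\ge c(1+|\theta|^2).
\]
Let $\mathcal Y$ be the multiplier $(|\zeta|+|k|^2)^{-1/2}$, and let $\mathcal A_\lambda=\zeta\mu-\sigma\nabla_\vartheta\cdot\mu\nabla_\vartheta$. Then $\mathcal Y\mathcal A_0\mathcal Y$ has a uniformly bounded inverse, and $\|\mathcal Y(\mathcal A_\lambda-\mathcal A_0)\mathcal Y\|_{\rm op}\le C|\lambda|$. By a Neumann series,
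\[
\mathcal P_t(\lambda)=\frac1{2\pi i}\int_{\Gamma_\theta}e^{t\zeta}\mathcal A_\lambda^{-1}\mu\,d\zeta
\]
is holomorphic in a fixed disc around $\lambda=0$, and
\[
\|(1+|k|^2)^{1/2}\mathcal P_t(\lambda)\|_{\rm op}\le C_te^{3t|\theta|^2/2}.
\]
For real $\lambda$ this is the twisted semigroup, so $\mathcal P_1(\lambda)=p^\lambda_\vartheta$. The identity $\mathcal P_1=(\mathcal P_{1/(d+1)})^{d+1}$ extends to complex $\lambda$. Since $\sum_k(1+|k|^2)^{-(d+1)/2}\le CL^d$, H\"older's inequality for Schatten norms gives, throughout the disc,
\[
\|\mathcal P_1(\lambda)\|_{\rm tr}\le CL^de^{3|\theta|^2/2},\qquad \|\mathcal P_1(\lambda)\|_{\rm op}\le Ce^{3|\theta|^2/2}.
\]
Now $f_\vartheta=\mathcal P_1(\lambda)-\mathcal P_1(0)-\lambda\mathcal P_1'(0)$. Cauchy's estimates give the first bound in \eqref{two}. They give the second as well, once we show that the coefficient of $\lambda^2$ in $\mathcal A_\lambda^{-1}\mu$ has operator norm $\lesssim1/\kappa$.

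\emph{Step 3: the second order coefficient.} Put $\cR=(\zeta-\Delta_\vartheta)^{-1}$ and $\cB=\zeta\varphi-\nabla_\vartheta\cdot\varphi\nabla_\vartheta$. The coefficient is
\begin{equation}\label{coef}
\cR\cB\cR\cB\cR+d^{-1}\cR\Delta_\vartheta\cR-\cR\cB\cR\varphi .
\end{equation}
The maps $\cR:H^j\to H^{j+2}$ and $\cB:H^1\to H^{-1}$ have norms $\lesssim1$. Let $\|u\|_{H^2}\lesssim1$, and write $O_j$ for a term whose $H^j$ norm is $\lesssim1/\kappa$. We use the following consequence of the product rule: if $\|\Xi\|_\infty\le C/\kappa$ and $\|v\|_{H^1}\lesssim1$, then $(\partial_i\Xi)v=O_{-1}$.

Put $Z=\nabla_\vartheta u$ and $u_1=\chi\cdot Z$. Then $u_1=O_0$ and $\nabla_\vartheta u_1=(\nabla^2\Phi)Z+O_0$. Therefore
\[
\cB u-(\zeta-\Delta_\vartheta)u_1=-\dv\big((\varphi E_d-\nabla^2\Phi)Z\big)+O_{-1}.
\]
The divergence equals
\[
\sum_{i,j}\partial_i\partial_j(\chi_jZ_i-\chi_iZ_j)-\sum_{i,j}\partial_i(\chi_j\partial_jZ_i-\chi_i\partial_jZ_j).
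\]
The first sum vanishes by antisymmetry, and the second is $O_{-1}$. Hence $\cR\cB u=u_1+O_1$. In particular, the last term of \eqref{coef} has norm $\lesssim1/\kappa$. Moreover,
\[
\cR\cB\cR\cB u=-\cR\nabla_\vartheta\cdot\big(\varphi(\nabla^2\Phi)Z\big)+O_0 .
\]
The bumps have disjoint supports and $\omega_m^2=1$. So $\varphi\nabla^2\Phi$ is a fixed smooth periodic function of $\kappa x$. Its mean is $\int\Delta G\,\nabla^2G=E_d/d$, because $G$ is radial. Thus $\varphi\nabla^2\Phi-E_d/d=\sum_i\partial_i\Xi_i$ with $\|\Xi_i\|_\infty\le C/\kappa$, and $\varphi(\nabla^2\Phi)Z=Z/d+O_{-1}$. It follows that $\cR\cB\cR\cB u=-d^{-1}\cR\Delta_\vartheta u+O_0$. The first two terms of \eqref{coef} therefore cancel up to an operator of norm $\lesssim1/\kappa$.
\end{proof}

\begin{lemma}\label{l6}
Let $d\ge3$, $K^d\ge n$, $\kappa\ge1$ and $0<\lambda\le c$. Let $\bar P$ be the average of $P_\omega$ over all sign vectors $\omega$. Then
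\[
\|\bar P-P_0\|_{TV}^2\le C\lambda^2+Cn\lambda^4\big(\kappa^{-1}+\lambda+nK^{-d}\big).
\]
\end{lemma}

\begin{proof}
Let $Q_\omega$ be the law of the Markov chain with a uniform initial point and transition density $p^0(1+\lambda\ell_\omega)\ge p^0/2$. Let $\bar Q$ be the average of the $Q_\omega$. The Kullback--Leibler divergence is bounded by the $\chi^2$-divergence. The chain rule, stationarity and Lemma \ref{l5} therefore give
\[
\KL(P_\omega\,|\,Q_\omega)\le C\lambda^2+Cn\lambda^4(\kappa^{-1}+\lambda).
\]
By Pinsker's inequality, it remains to bound $\KL(P_0\,|\,\bar Q)$.

Write $\ell_m(i)=\ell_m(X_{i-1},X_i)$. Let $\bar\omega_{m,i}$ be the posterior mean of $\omega_m$ given $X_0,\dots,X_{i-1}$ under $\bar Q$. By linearity in $\omega$, the conditional density of $X_i$ under $\bar Q$ is $p^0\{1+\lambda\sum_m\bar\omega_{m,i}\ell_m\}$. Changing the sign of $\omega_m$ changes the log likelihood of the past by at most $C\lambda\sum_{j<i}|\ell_m(j)|$. Hence, on every path,
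\[
|\bar\omega_{m,i}|\le C\lambda\sum_{j<i}|\ell_m(j)| .
\]
Under $P_0$, the $\ell_m(i)$ are martingale differences. We use $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, and then the Cauchy--Schwarz inequality with $\sum_m|\ell_m|\le C$. This gives
\[
\KL(P_0\,|\,\bar Q)\le\lambda^2\sum_iE_0\Big(\sum_m\bar\omega_{m,i}\ell_m(i)\Big)^2\le C\lambda^4\sum_m\sum_{j\le j'<i}E_0|\ell_m(j)\ell_m(j')\ell_m(i)| .
\]
Let $\tau=\sup_{m,x}\sum_{i=1}^nE_0[\,|\ell_m(i)|\mid X_0=x]$. Sum over $i$, then over $j'$, then over $m$ and $j$, using the Markov property. We obtain $\KL(P_0\,|\,\bar Q)\le Cn\lambda^4\tau(1+\tau)$.

To bound $\tau$, put $w_m(x)=\int p^0|\ell_m|\,dy$. Lemma \ref{l4}, applied to a coordinate vector $\omega$, gives $w_m\le C/\kappa$. The $K^d$ functions $w_m$ are translates of each other and have a bounded sum. So $\int_{[0,L]^d}w_m\le C\kappa^{-d}$. The heat kernel of the torus at time $i\ge1$ is at most $C(i^{-d/2}+L^{-d})$. Since $d\ge3$,
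\[
\tau\le C\kappa^{-1}+C\kappa^{-d}\sum_{i=1}^n(i^{-d/2}+L^{-d})\le C(\kappa^{-1}+nK^{-d}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
(i) Take $\alpha'=\alpha_0-u/\sqrt n$, and define $\lambda$ by $\alpha'(1+\lambda^2/d)=\alpha_0$. Then $n\lambda^4$ is bounded. For a large constant $Q$, let $K=\lceil Qn^{1/(4\gamma)}\rceil$. By \eqref{par}, every $P_\omega$ has parameter $\alpha_0$ and a density in $\cM_s(\rho)$, where $\rho$ depends on $Q$ but not on $n$. Moreover, for large $n$,
\[
nK^{-d}\le Q^{-d},\qquad \kappa\ge cQ(nh^{2\gamma})^{1/(4\gamma)}\ge c'Q .
\]
Lemma \ref{l6} gives $\limsup E_{\alpha',1}[\phi_n]\le\varepsilon+CQ^{-1/2}$. Let $Q\to\infty$.

(ii) Take $\alpha'=\alpha_0$, $K=\lceil Q_nn^{1/(4\gamma)}\rceil$ and $\lambda=cK^{-\gamma}$. Choose $c$ so small that all the densities belong to $\cM_s(\rho)$. For constant $Q_n$, the bound in Lemma \ref{l6} tends to zero. It still does so if $Q_n\to0$ slowly enough. Then $v_n=\sqrt n\,\alpha_0\lambda^2/(2d)\to\infty$. The values of $\alpha$ under $P_0$ and $\bar P$ differ by $2v_n/\sqrt n$, so the two error probabilities of any estimator add up to at least $1-o(1)$.
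\end{proof}

\subsection{Proof of Theorem \ref{t4}}

\begin{proof}[Proof of Theorem \ref{t4}]
Let $B_j$ be the ball of radius $j$. For large $j$, {\bf A2} holds for the restrictions to $B_j$. Otherwise the compactness of $\Theta$ would yield two parameters with the same $S$, or a direction in which $\partial_\alpha S$ vanishes identically.

Fix such a $j$. For $q=0,1,2$, choose a smooth function $0\le\chi_q\le1$ which equals $1$ on $B_{j+2q}$ and is supported in $B_{j+2q+1}$. Replace $u_{t,\alpha}$ by
\[
-\tfrac12\chi_0(x)\big\{t^{-1}\chi_1(y)(y-x)^\top S^{-1}(x,\alpha)(y-x)+\log\det S(x,\alpha)\big\}.
\]
The score has the structure \eqref{prod}, with $H$ replaced by $\chi_0H$, and with $f_l$, $g_l$ supported in $B_{j+3}$.

Embed $B_{j+6}$ in a large torus, and put $\tilde S=\chi_2S+(1-\chi_2)E_d$ and $\tilde\mu=\chi_2\mu+1-\chi_2$. Started in $B_{j+1}$, the diffusions on $\R^d$ and on the torus agree until they leave $B_{j+4}$. So the conditional moments of the score in the two models differ by $O(t^{-C}e^{-c/t})$. This is $o(1/n)$ when $t\log n\to0$. That covers $t=h$, and also the steps $t\le sNh\le C(h+n^{-1/(4\gamma)})$ of Case 2. We may therefore use the torus functional $F_t(\alpha,\tilde\mu)$. In \eqref{est1} we replace each $\pi_i$ by $\chi_2\pi_i+(1-\chi_2)dx$, which is unbiased for $\tilde\mu$.

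Apart from these conditional moments, the proofs of Theorems \ref{t1} and \ref{t2} use the law of the data only through stationarity, the Markov property and Lemma \ref{l1}. The lemma is now needed only for functions $\chi_2G$. Part (i) holds for them by the same proof, thanks to the Poincar\'e inequality. The Harnack argument gives the density bound for $y$ in any fixed ball. Splitting $p_1(x,\cdot)$ into its parts inside and outside $B_q$ gives
\[
\int\|p_t(x,\cdot)-\mu\|_1\,\mu(x)dx\le2\rho q^{-2}+C_qe^{-ct}\qquad(t\ge1),
\]
which proves the rest of part (ii).

We thus obtain an estimator $\hat\alpha_{n,j}$ such that, along admissible sequences,
\[
\sqrt n(\hat\alpha_{n,j}-\alpha_n)\overset{d}{\to}N\big(0,\,I[\chi_0]^{-1}I[\chi_0^2]\,I[\chi_0]^{-1}\big).
\]
Here $I[\chi]$ is $I$ with the weight $\chi$ inserted in the integral. By compactness, this convergence is uniform in the bounded Lipschitz metric over $\mu\in\mathcal N_s(j)$ and $\mathrm{dist}(\alpha,\partial\Theta)\ge1/j$. Choose $j_n\to\infty$ so slowly that these uniform distances tend to zero along $j=j_n$, and set $\hat\alpha_n=\hat\alpha_{n,j_n}$. Along an admissible sequence the covariance matrices tend to $I^{-1}$, because the integrand of $I$ is bounded and the $\mu_n$ are tight.

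Finally, let $\hat I_n$ be the empirical mean of that integrand at $\hat\alpha_n$. It is consistent by the spectral gap and {\bf B1}.
\end{proof}

\end{document}
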